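# Two Nats Per Compression Sample - A Short Proof Of SamBA's Generalization Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Majority votes are often built from voters that depend on a few training samples. SamBA is such a vote, and its main guarantee is a PAC-Bayesian sample compression bound. The established route to this bound sets the compression samples aside, estimates a binomial sum for the others, and then corrects the empirical risk. In this paper, we give a short and self-contained proof that keeps all the samples in one sum. It rests on the inequality $tz\le (t^2+z^2)/2$, by which a compression sample obeys the same exponential estimate as an independent one, up to a factor $e^2$. The resulting bound is strictly smaller than the original, holds for all posteriors at once, and allows compression sequences of any size.

## 1 INTRODUCTION

In learning theory, the PAC-Bayesian approach [McAllester, 1999] controls the risk of a weighted vote through the divergence between its weights and a prior. Sample compression [Littlestone and Warmuth, 1986, Floyd and Warmuth, 1995] deals with classifiers that can be rebuilt from a few training samples. Laviolette and Marchand [2007] combined the two, and Germain et al. [2015, Section 7.3] simplified the combination for voters of bounded compression size. Bauvin et al. [2023] adapt the latter proof to their boosting algorithm SamBA. The outcome, their Theorem 2, is the main theoretical result of their paper.

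The difficulty in such a bound is that each voter is evaluated on the samples that define it. To handle this bias, Germain et al. [2015] compare the squared generalization gap on the whole training set with the gap on the remaining samples. They then apply Pinsker's inequality and the moment estimate of Maurer [2004]. That estimate needs a convex comparison with Bernoulli variables, Stirling's formula, a Riemann sum and a separate check for small sample sizes. More recent compression bounds [Bazinet et al., 2025, Leblanc et al., 2025] cover further losses and messages, but they also pass through the remaining samples and draw their square-root term from Maurer's estimate.

For data-independent voters, a lighter route is known. Hellström and Durisi [2020, Section III] obtain a square-root bound from the standard estimate on the square of a sub-Gaussian variable [Wainwright, 2019, Theorem 2.6]. However, applied to the $m-3$ samples left over by a SamBA voter, it gives the denominator $m-4$ instead of $m-3$, and the empirical risk still has to be corrected.

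In this work, we absorb the compression samples into the sub-Gaussian estimate itself, before anything is squared. The lighter route then applies directly to the whole training set. This step is our contribution. The other ingredients are classical, and we prove them where they are used, apart from Markov's and Jensen's inequalities, Tonelli's theorem and the Gaussian integral.

## 2 VOTING WITH SAMPLE-COMPRESSED CLASSIFIERS

### 2.1 FRAMEWORK AND RISKS

Let $\mathcal L=((x_j,y_j))_{j=1}^m$ be drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\{-1,1\}$. All maps are assumed jointly measurable.

**Definition 1** (SC-classifier)**.** *A description $\theta=(\mathbf i,\sigma)$ consists of a sequence $\mathbf i$ of indices in $\{1,\dots,m\}$ and a message $\sigma$. A reconstruction function, fixed in advance, maps $\sigma$ and the compression samples $\mathcal L_{\mathbf i}$ to a voter $h_\theta:\mathcal X\to[-1,1]$. We write $k_\theta$ for the number of distinct indices in $\mathbf i$.*

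The prior $P$ and the posterior $Q$ are distributions on descriptions. The prior is chosen before seeing $\mathcal L$, whereas $Q$ may depend on $\mathcal L$ arbitrarily.

**Definition 2** (Gibbs and Bayes risks)**.** *Let $M_Q(x,y)=\mathbf E_{\theta\sim Q}\,y\,h_\theta(x)$ be the margin of the vote. The empirical and true Gibbs risks are*

$$R_{\mathcal L}(G_{Q,\mathcal L})=\frac12\Big(1-\frac1m\sum_{j=1}^m M_Q(x_j,y_j)\Big),\qquad R_{\mathcal D}(G_{Q,\mathcal L})=\frac12\big(1-\mathbf E_{\mathcal D}M_Q\big).$$

*The risk of the majority vote is $R_{\mathcal D}(B_{Q,\mathcal L})=\Pr_{\mathcal D}[M_Q\le 0]$.*

Ties count as errors, so our bounds hold under any tie-breaking rule.

### 2.2 SAMBA AS AN INSTANCE

For $a>0$, SamBA predicts the sign of

$$\sum_{s=1}^T\sum_{i=1}^m \boldsymbol\omega_s[i]\,\frac{h_s(x)\,m}{a^b+d(x_i,x)^b},$$

where the $h_s$ are stumps, the weights $\boldsymbol\omega_s[i]$ are positive, and $d$ is computed on the selected features. Up to a positive constant, this sum is the $Q$-average of the $[-1,1]$-valued voters

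$$x\mapsto \frac{a^b}{m}\cdot\frac{h_s(x)\,m}{a^b+d(x_i,x)^b},\qquad\text{with weights proportional to }\boldsymbol\omega_s[i]. \tag{1}$$

Three samples describe such a voter: two whose midpoint gives the threshold of the stump, and the center $x_i$. The message holds the feature and orientation of the stump, and the set of features used by $d$. We have not compared this encoding with the supplementary material of Bauvin et al. [2023]. The proof does not depend on it, and covers every encoding and every rescaling into $[-1,1]$ that fit Definition 1.

## 3 THEORETICAL ANALYSIS

### 3.1 GENERALIZATION BOUNDS

In this section, we first bound the risk for arbitrary compression sizes. SamBA's bound then follows by comparing constants.

**Theorem 1** (Two nats per compression sample)**.** *Let $m\ge2$. For any $\mathcal D$, any set of SC-classifiers, any prior $P$ and any $\delta\in(0,1]$, with probability at least $1-\delta$ over $\mathcal L$, every posterior $Q$ satisfies*

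$$R_{\mathcal D}(B_{Q,\mathcal L})\le 2R_{\mathcal D}(G_{Q,\mathcal L})\le 2\big(R_{\mathcal L}(G_{Q,\mathcal L})+\Phi\big),$$

*where*

$$\Phi=\sqrt{\frac{1}{2(m-1)}\Big[KL(Q\|P)+2\,\mathbf E_{\theta\sim Q}k_\theta+\ln\frac{\sqrt m}{\delta}\Big]}.$$

*Proof.* The first inequality is the expectation of $I(M_Q\le0)\le 1-M_Q$, which holds because $M_Q\le1$.

For the second, fix $\theta=(\mathbf i,\sigma)$ and let $\mathbf E'$ denote expectation conditional on $\mathcal L_{\mathbf i}$. Under this conditioning, $h_\theta$ is a fixed function. Set

$$Z_j=y_jh_\theta(x_j)-\mathbf E_{(x,y)\sim\mathcal D}\,y\,h_\theta(x),\qquad \Delta_\theta=\frac1m\sum_{j=1}^mZ_j .$$

**Step 1: one estimate for all the samples.** Let $t\in\mathbb R$. The $Z_j$ with $j\notin\mathbf i$ are conditionally independent and centered, and $\mathbf E'e^{tZ_j}\le e^{t^2/2}$. Indeed, $t\mapsto\ln\mathbf E'e^{tZ_j}$ and its derivative vanish at $0$. Its second derivative is the variance of $y_jh_\theta(x_j)\in[-1,1]$ under the law reweighted by $e^{tZ_j}$, hence at most $1$.

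The $Z_j$ with $j\in\mathbf i$ are constants in $[-2,2]$, so $tZ_j\le (t^2+Z_j^2)/2\le t^2/2+2$. Multiplying the $m$ estimates gives

$$\mathbf E'\,e^{tm\Delta_\theta-2k_\theta}\le e^{mt^2/2}. \tag{2}$$

**Step 2: averaging over $t$.** Put $t=g\sqrt{m-1}/m$ in (2) and average over a standard Gaussian $g$. Since $\mathbf E_g e^{gu}=e^{u^2/2}$, the quantity $F_\theta=\frac{m-1}{2}\Delta_\theta^2-2k_\theta$ satisfies

$$\mathbf E'e^{F_\theta}\le \mathbf E_g\,e^{\frac{m-1}{2m}g^2}=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{-u^2/(2m)}\,du=\sqrt m. \tag{3}$$

**Step 3: from the prior to the posterior.** Averaging (3) gives $\mathbf E_{\mathcal L}\mathbf E_Pe^{F_\theta}\le\sqrt m$. By Markov's inequality, $\mathbf E_Pe^{F_\theta}\le\sqrt m/\delta$ with probability at least $1-\delta$. On this event, take any $Q$ with $KL(Q\|P)<\infty$, the other case being trivial, and let $q=dQ/dP$. By Jensen's inequality,

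$$\mathbf E_QF_\theta-KL(Q\|P)=\mathbf E_Q\ln\frac{e^{F_\theta}}{q(\theta)}\le\ln\mathbf E_Pe^{F_\theta}\le\ln\frac{\sqrt m}{\delta}.$$

This rearranges to $\mathbf E_Q\Delta_\theta^2\le4\Phi^2$. Therefore

$$R_{\mathcal D}(G_{Q,\mathcal L})-R_{\mathcal L}(G_{Q,\mathcal L})=\tfrac12\mathbf E_Q\Delta_\theta\le\tfrac12\sqrt{\mathbf E_Q\Delta_\theta^2}\le\Phi.\qquad\square$$

**Corollary 1** (Theorem 2 of Bauvin et al. [2023])**.** *Let $m\ge4$, and consider SC-classifiers built from at most three samples, such as those of SamBA. For any $\mathcal D$, any prior $P$ and any $\delta\in(0,1]$, with probability at least $1-\delta$, every $Q$, including the one found by SamBA, satisfies*

$$R_{\mathcal D}(B_{Q,\mathcal L})\le2\big(R_{\mathcal L}(G_{Q,\mathcal L})+\Psi\big),\qquad \Psi=\sqrt{\frac1{2(m-3)}\Big[KL(Q\|P)+12+\ln\frac{2\sqrt{m-3}}{\delta}\Big]}.$$

*Proof.* We have $2\,\mathbf E_Qk_\theta\le6<12$, $\sqrt m\le2\sqrt{m-3}$ and $m-1>m-3$. Hence $\Phi\le\Psi$, strictly when the divergence is finite. $\square$

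The condition $m\ge4$ is exactly what is needed for $\Psi$ to be defined.

### 3.2 INSIGHTS ON THE PROOF

**On what is borrowed** Conditioning on the compression samples goes back to Littlestone and Warmuth [1986], and the first half of Step 1 is the lemma of Hoeffding [1963]. Step 2 is the usual Gaussian proof of the sub-Gaussian square estimate. The tuning that produces $m-1$ and $\sqrt m$ is that of Hellström and Durisi [2020], whose Gibbs bound for bounded losses is the case $k_\theta=0$. Step 3 is the standard PAC-Bayesian change of measure, as in Maurer [2004]. The factor two appears in Langford and Shawe-Taylor [2002].

**On what is removed** Table 1 compares the argument with the route of Germain et al. [2015], on which the original proof is based. The change of measure and the factor two are common to both.

| Task | Established route | This proof |
|---|---|---|
| Bias of the compression samples | Second empirical risk, comparison of two squared gaps | $tZ_j\le t^2/2+2$ |
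| Real-valued voters | Convex comparison with Bernoulli variables | Variance at most $1$ |
| Moment of the squared gap | Pinsker's inequality, binomial sum | Gaussian average of (2) |
| Square-root term | Stirling's formula, Riemann sum, small cases | Exact value of that average |

Table 1: The ingredients of the two proofs.

**On the prior** Laviolette and Marchand [2007] allow the prior on messages to depend on the compression samples. Theorem 1 covers this case too. Since (3) holds conditionally on $\mathcal L_{\mathbf i}$, one can average it over $\sigma$, then over $\mathcal L_{\mathbf i}$, then over $\mathbf i$, and again obtain $\mathbf E_{\mathcal L}\mathbf E_Pe^{F_\theta}\le\sqrt m$.

**On the range of the voters** Bauvin et al. [2023, Section 2.2] and Germain et al. [2015] take voters with values in $[-1,1]$, but the printed statement of SamBA's bound shows no rescaling factor such as $a^b/m$ in (1). The range convention cannot be dropped. Take $x$ uniform on $\{-1,1\}$, $y=x$ and $a=b=1$. Once both points occur in $\mathcal L$, every selected stump is perfect. As $d\le4$, each unscaled voter has margin at least $m/5$, so $2R_{\mathcal L}(G_{Q,\mathcal L})\le1-m/5$. A uniform prior on the $O(m^3)$ descriptions gives $\Psi\to0$ for fixed $\delta$, so the bound would be negative for large $m$. For $a=0$, the printed voters are undefined at their own centers.

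**On the sign in the Bayes risk** Definition 3 of Bauvin et al. [2023] prints a sign and an inequality inside the $Q$-expectation. We read it as the error of the weighted vote, in agreement with their proof outline and with Germain et al. [2015]. For a vote of signs, Theorem 1 applies to the voters $\operatorname{sg}(h_\theta)$, used in both risks. Using signs in the Bayes risk alone cannot give this bound for all posteriors. For example, two voters of constant margins $1$ and $-0.1$, with $Q=P=(0.4,0.6)$, have a vote of signs that always errs, while $2R_{\mathcal L}(G_{Q,\mathcal L})=0.66$ and $\Psi\to0$.

## 4 CONCLUSION AND FUTURE WORKS

This paper derives SamBA's generalization bound from one product of exponential estimates, one Gaussian average and one change of measure. Keeping the compression samples in the sum shortens the proof, halves the additive constant, and replaces the largest compression size by its posterior average. The argument yields the square-root form of the bound. It would be useful to find an equally direct treatment of the binary relative entropy form, which is sharper when the empirical risk is small.
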